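# Short Proofs for De-initialising Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal showed that a Markov chain converges in total variation at least as fast as any process which de-initialises it. We derive this from a single identity, using only the definition of total variation distance. We then obtain their theorem on maximal autocorrelations from three equalities between covariances, with no operator theory or convergence rates.

## 1. Introduction.

A complicated Markov chain sometimes remembers its starting point only through a much simpler process. Roberts and Rosenthal (2001), hereafter RR, called such a process *de-initialising*. Their main result, Theorem 1, transfers total variation bounds from the simpler process to the chain. Their Theorem 7, which has much the longest proof, does the same for the autocorrelations used to monitor Markov chain Monte Carlo output. (We follow the numbering of their July 2000 preprint.) This note proves both theorems in full. In each case we replace a function of the chain by its conditional expectation given the simpler process.

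Consider a Markov chain $\{X_n\}_{n\ge0}$ and a process $\{Y_n\}_{n\ge1}$, with values in measurable spaces $\mathcal X$ and $\mathcal Y$. Write $\mathbf P_x$ for their joint law when $X_0=x$, and put $\mathbf P_\mu=\int \mathbf P_x\,\mu(dx)$. Expectations and laws under $\mathbf P_\mu$ are denoted by $\mathbf E_\mu$ and $\mathcal L_\mu$. Total variation distance is $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$, the supremum being over measurable sets.

The process $\{Y_n\}$ is *de-initialising* for $\{X_n\}$ if, for every $n\ge1$ and measurable $S\subseteq\mathcal X$, there is a measurable $g:\mathcal Y\to[0,1]$ such that

$$\mathbf P(X_n\in S\mid X_0,Y_n)=g(Y_n)\qquad\text{a.s.},\tag{1}$$

whatever the initial distribution. (Weaker readings of "a.s." are covered by Remark 1 in Section 2.) By linearity and monotone convergence, (1) gives

$$\mathbf E[h(X_n)\mid X_0,Y_n]=\mathbf E[h(X_n)\mid Y_n]\qquad\text{a.s.}\tag{2}$$

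whenever $h(X_n)$ is integrable.

RR prove their Theorem 1 by disintegrating over $X_0$ and $Y_n$, and then quoting the description of total variation as a supremum over $[0,1]$-valued functions. Hasenpflug (2026, Theorem 5) recovers it on Polish spaces from a Wasserstein inequality, which is proved with optimal couplings. It is also an instance of the data-processing inequality (see e.g. Polyanskiy and Wu, 2025, Chapter 7), although to quote that inequality is essentially to quote the theorem. Our proof shares its first step with RR and finishes with the textbook formula for a mean as an integral of tail probabilities. That formula is one standard route to the description which RR quote. So for Theorem 1 the saving is a modest one, in length and prerequisites, and we claim no new idea.

For Theorem 7 the saving is substantial, and the route is different. RR identify the maximal autocorrelation with an operator norm, by means of a lemma on the numerical radius. They identify that norm with a total variation convergence rate, using Roberts and Rosenthal (1997), and then compare the rates of the two chains through Theorem 1. We need none of these steps, because we compare autocorrelations one function at a time.

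The ingredients of that comparison have a history. The conditioning is Rao–Blackwellisation (Blackwell, 1947), which Liu, Wong and Kong (1994) applied to covariances of the Gibbs sampler. It also yields the data-processing inequality for the two-function maximal correlation (see e.g. Chatterjee and Vidyasagar, 2022, Proposition 9.6). That quantity is known to be preserved by sufficient statistics (see e.g. Kinjo and Ohkubo, 2026, Appendix D), but to deduce Theorem 7 from this one must still pass from two functions to one. Bittracher et al. (2021, Proposition 3.7) use reversibility to turn a condition on the end of a transition into one on its start, as we do in (6) below. For the slice sampler, a related equality of spectral gaps is proved with adjoint operators by Natarovskii, Rudolf and Sprungk (2021, Lemma 3.3).

Section 2 treats total variation and Section 3 treats autocorrelations. Neither depends on the other.

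## 2. Bounds on total variation.

The following is Theorem 1 of RR. The proof writes the probability of an event about $X_n$ as an average of probabilities of events about $Y_n$.

**Theorem 1.** *If $\{Y_n\}$ is de-initialising for $\{X_n\}$, then for all $n\ge1$ and all initial distributions $\mu$ and $\mu'$ (point masses included),*

$$\|\mathcal L_\mu(X_n)-\mathcal L_{\mu'}(X_n)\|\;\le\;\|\mathcal L_\mu(Y_n)-\mathcal L_{\mu'}(Y_n)\|.$$

**Proof.** Fix $S$, and take $g$ from (1). For $\nu=\mu$ and for $\nu=\mu'$,

$$\mathbf P_\nu(X_n\in S)\;=\;\mathbf E_\nu\, g(Y_n)\;=\;\int_0^1\mathbf P_\nu\big(g(Y_n)>t\big)\,dt.\tag{3}$$

The first equality is the expectation of (1), and the second is the expectation of $g(Y_n)=\int_0^1\mathbf 1\{g(Y_n)>t\}\,dt$. For each $t$, the two integrands are the probabilities that $Y_n$ lies in one and the same set. They therefore differ by at most $\|\mathcal L_\mu(Y_n)-\mathcal L_{\mu'}(Y_n)\|$, and so do their integrals. Now take the supremum over $S$. ∎

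In particular, if $\pi$ is stationary for $\{X_n\}$, then the choice $\mu'=\pi$ bounds the distance to stationarity $\|\mathcal L_\mu(X_n)-\pi\|$.

**Remarks.**

1. It is enough that (1) hold almost surely under a single law $\mathbf P_\lambda$ with $\mu,\mu'\ll\lambda$. Conditioning (1) on $X_0$ then gives $\mathbf P_x(X_n\in S)=\mathbf E_x\,g(Y_n)$ for $\lambda$-almost every $x$, and integrating against $\mu$ or $\mu'$ gives the first equality of (3). Taking $\lambda=(\mu+\mu')/2$, we see that the theorem holds even if $g$ in (1) is allowed to depend on the initial distribution.

2. The proof uses no regular conditional distribution, Hahn decomposition or coupling. The standard Borel assumption of RR is therefore not needed.

## 3. Application to autocorrelations.

In this section the chain is started from a stationary distribution $\pi$, and we drop the subscript $\pi$. For real-valued $h\in L^2(\pi)$ and $k\ge1$, put

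$$AC_{h,k}=\operatorname{corr}\big(h(X_0),h(X_k)\big),\qquad \gamma_k=\sup_h|AC_{h,k}|.$$

We set $AC_{h,k}=0$ when $h$ is almost surely constant, so that such functions need not be excluded from suprema.

The following contains Theorem 7 of RR. They also assume that $\{Y_n\}$ is Markovian, which we shall not use.

**Theorem 2.** *Let $\{X_n\}$ be reversible with respect to $\pi$. Let $f:\mathcal X\to\mathcal Y$ be measurable, and suppose that $Y_n=f(X_n)$ is de-initialising for $\{X_n\}$. Then for every $k\ge1$,*

$$\gamma_k=\sup_g|AC_{g\circ f,k}|,\tag{4}$$

*where $g$ ranges over measurable functions on $\mathcal Y$ with $g\circ f\in L^2(\pi)$.*

**Proof.** The right side of (4) is a supremum over fewer functions, so it is at most $\gamma_k$.

For the reverse inequality, take $h\in L^2(\pi)$ with positive variance and, subtracting a constant, with mean zero. Put $Y_0=f(X_0)$ and define $g$ by $g(Y_0)=\mathbf E[h(X_0)\mid Y_0]$. Then $g(Y_0)$ has mean zero, and by Jensen's inequality its variance is at most that of $h(X_0)$.

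By stationarity $g(Y_k)=\mathbf E[h(X_k)\mid Y_k]$, which by (2) equals $\mathbf E[h(X_k)\mid X_0,Y_k]$. Hence

$$\mathbf E[u(X_0)\,h(X_k)]=\mathbf E[u(X_0)\,g(Y_k)]\qquad\text{for all }u\in L^2(\pi).\tag{5}$$

By reversibility, $(X_0,X_k)$ and $(X_k,X_0)$ have the same law. Apply (5) with $u=h$, exchange the two times, and apply (5) with $u=g\circ f$:

$$\mathbf E[h(X_0)h(X_k)]=\mathbf E[h(X_0)g(Y_k)]=\mathbf E[g(Y_0)h(X_k)]=\mathbf E[g(Y_0)g(Y_k)].\tag{6}$$

Thus $g\circ f$ has the same lag-$k$ autocovariance as $h$, and no larger variance. That is,

$$AC_{h,k}=r\cdot AC_{g\circ f,k},\qquad\text{where } r=\frac{\operatorname{Var}g(Y_0)}{\operatorname{Var}h(X_0)}\in[0,1].\tag{7}$$

(If $r=0$, then both sides vanish by (6).) So $|AC_{h,k}|\le|AC_{g\circ f,k}|$, which proves (4). ∎

**Remarks.**

1. Identity (7) says more than (4), since neither $g$ nor $r$ depends on $k$. At positive lags, the entire autocorrelation sequence of $h$ is that of $g\circ f$ shrunk by a fixed factor.

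2. If $h$ attains the value $\gamma_k>0$, then (7) forces $r=1$. Since $\mathbf E\big[(h(X_0)-g(Y_0))^2\big]=(1-r)\operatorname{Var}h(X_0)$, every maximiser is then almost surely a function of $f$.

3. Reversibility enters only in the middle equality of (6), but it cannot simply be omitted. Consider the chain on $\{-1,1\}^2$ which moves from $(a,b)$ to $(b,c)$, where $c$ is a fresh fair sign. Let $\pi$ be uniform and $f(a,b)=a$. For $n\ge1$ the second coordinate of $X_n$ is a fair sign independent of $(X_0,Y_n)$, so (1) holds. In stationarity the $Y_n$ are independent, so the right side of (4) is zero. However, $h(a,b)=a+b$ has $AC_{h,1}=1/2$.
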